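# The lifetime of HyperLogLog

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperLogLog estimates the number of distinct elements of a stream from $m$ registers. Gerin (2026) proved that, at any given moment, a large relative error has probability exponentially small in $m$. We ask when such an error first occurs if the estimate is read after every element.

We work in the random oracle model, after a warm-up much longer than $m$, with a fixed tolerance $\lambda$ outside explicit windows of relative half-width $10^{-5}$ around $1,\frac49,\frac{12}{49},\dots$ As $m\to\infty$, the number of doublings of the stream before the ratio of estimate to truth reaches $\lambda$ is asymptotically exponential, and we find its rate, constant included. The leading binary digits of the failure time become deterministic. For the continuous variant MinCount, the rate has a prefactor $\sqrt m$ and the digits follow Benford's law.

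## 1. Introduction: context and main results

### 1.1 HyperLogLog along a stream

The HyperLogLog algorithm of Flajolet, Fusy, Gandouet and Meunier [7] keeps $m=2^b$ registers $R[1],\dots,R[m]$. As in [8], we initialize them to $1$. Each element is hashed to an index $j$ and a number $w\in(0,1)$, and $R[j]$ is replaced by $\max\{R[j],-\lfloor\log_2w\rfloor\}$. After $n$ distinct elements the estimate is
$$\hat N_n=\alpha_mm^2Z_n,\qquad Z_n=\Big(\sum_{j=1}^m2^{-R[j]}\Big)^{-1}.$$
The constant of [7] satisfies $\alpha_m=\alpha+O(1/m)$, where $\alpha=1/(2\log2)$.

**Hypothesis 1 (random oracle model).** The stream has infinitely many distinct elements, their pairs $(j,w)$ are independent and uniform, and registers are unbounded.

The starting point of this work is the following pair of inequalities, in which $\mathcal J(x)=1/x-1+\log x$.

**Theorem 1 (Gerin [8]).** *Under Hypothesis 1, for every $n\ge1$,*
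$$\mathbb P(m^2Z_n\le\mu n)\le e^{-m\mathcal J(\mu)}\quad(\mu\le1),\qquad \mathbb P(m^2Z_n\ge\mu n)\le e^{-m\mathcal J(\mu/2)+2m^2/n}\quad(\mu\ge2).$$

These bounds concern one value of $n$ chosen in advance. In the application proposed in [8], the detection of network attacks, one would rather watch the estimate continuously. **How long does it stay right?** Define the *lifetime*
$$T=\begin{cases}\min\{n\ge n_0:\hat N_n\ge\lambda n\}&\text{if }\lambda>1,\\ \min\{n\ge n_0:\hat N_n\le\lambda n\}&\text{if }\lambda<1.\end{cases}$$
The warm-up $n_0$ is needed because $\hat N_n\ge2\alpha_mm$ even when $n$ is small. We determine the limit law of $T$.

### 1.2 Main result and comments

For $\theta<1$ and $s\in\mathbb R$, put
$$M(\theta,s)=\sum_{x\in e^s2^{\mathbb Z}}e^{\theta x}(e^{-x}-e^{-2x}),\qquad\Lambda=\log M.$$
These functions have period $\log2$ in $s$. Our rate function is
$$\mathcal I(\lambda)=\max_{\theta<1}\ \min_s\ \big(\theta\alpha/\lambda-\Lambda(\theta,s)\big).\tag{1}$$
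Call $\lambda>0$ *admissible* if $|\lambda_j/\lambda-1|\ge10^{-5}$ for all $j\ge1$, where
$$\lambda_j=\frac{j2^{j-1}}{(2^j-1)^2}=1,\ \tfrac49,\ \tfrac{12}{49},\ \dots$$
In particular, every $\lambda\in[0.45,0.9999]\cup[1.0001,\infty)$ is admissible.

For admissible $\lambda$, Lemma 4 shows that (1) is attained at a unique pair $(\theta_*,s_*)$ with $0\le s_*<\log2$. Let $Q$ be the probability distribution on $e^{s_*}2^{\mathbb Z}$ proportional to $e^{\theta_*x}(e^{-x}-e^{-2x})$. With partial derivatives taken at $(\theta_*,s_*)$, set
$$\Delta=\Lambda_{\theta s}^2-\Lambda_{\theta\theta}\Lambda_{ss},\qquad v=\mathbb E_Q\Big[x-x^2\sum_{k\ge1}2^{-k}(1-2^{-k})\,e^{-\max(\theta_*,0)(1-2^{-k})x}\Big].$$
We will see that both are positive. Finally, $\langle s\rangle$ denotes the representative of $s$ modulo $\log2$ in $[-\frac12\log2,\frac12\log2)$.

**Theorem 2.** *Assume Hypothesis 1 and fix an admissible $\lambda$. Let $m=2^b\to\infty$ with $n_0/m\to\infty$, and put*
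$$p_m=\frac v{\sqrt\Delta}\exp\Big(-m\big(\theta_*\alpha_m/\lambda-\Lambda(\theta_*,s_*)\big)\Big).$$
*Then*
$$\Big(p_m\log_2\frac T{n_0},\ \sqrt m\,\langle\log T-s_*\rangle\Big)\xrightarrow{(d)}(\mathcal E,\mathcal G),$$
*where $\mathcal E$ is exponential with mean $1$ and $\mathcal G$ is an independent centered Gaussian of variance $\Lambda_{\theta\theta}/\Delta$.*

**Remark.**

1. The rate $p_m$ is of exact order $e^{-m\mathcal I(\lambda)}$, with no power of $m$ in front. Thus $\log\log(T/n_0)=m\mathcal I(\lambda)+O_{\mathbb P}(1)$.
2. The number of binary digits of $T$ fluctuates as much as its own size, but the mantissa of $T$ converges to $e^{s_*}$. This is caused by the tiny oscillations found in [7]. It does not happen for MinCount (Section 4.3).
3. The mantissa converges slowly. For $\lambda=2$, the standard deviation of $\mathcal G$ is about $45$, so the effect only appears for $m$ beyond $10^5$.

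The table gives rounded values, together with the exponent that Theorem 1 yields for large $m$ and $n/m$.

| $\lambda$ | $1/2$ | $0.9$ | $1.1$ | $2$ |
|---|---|---|---|---|
| exponent from Theorem 1 | 0.076 | none | none | 0.048 |
| $\mathcal I(\lambda)$ | 0.274 | 0.0053 | 0.0041 | 0.184 |
| mantissa $e^{s_*}$ | 1.735 | 1.005 | 1.171 | 1.303 |

The proof also uses a simple bound valid for every $m$. Write
$$\Sigma_n=\frac nm\sum_j2^{-R[j]}=\frac{m\alpha_m n}{\hat N_n},\qquad\bar M(\theta)=\max_sM(\theta,s).$$

**Proposition 3.** *Under Hypothesis 1, for all $m$, $N\ge1$, $u>0$ and nonzero $\theta<1$,*
$$\mathbb P\big(\exists n\in[N,2N):\theta(\Sigma_n-u)\ge0\big)\le2e\,\lceil|\theta|u\rceil\,e^{-\theta u}\big(\bar M(\theta)+e^{-N/2m}\big)^m.$$

### 1.3 Some related probabilistic results

Accuracy at all times is known as *strong tracking*. Błasiok [4] determined its space complexity up to constants, using a different algorithm. His term $\varepsilon^{-2}\log\log n$ already suggests a doubly exponential lifetime. Almost sure envelopes for a single running minimum go back to Robbins and Siegmund [12]. We know of no earlier exact exponent or limit law for the lifetime of HyperLogLog.

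We use the Poissonized infinite model of Pettie and Wang [14], without their smoothing. The function $\xi$ below and the bound on its amplitude appear in Ertl [6].

Counting clusters of rare events through their last level crossing is a standard form of Poisson clumping [1]. For crossings of piecewise deterministic processes, see [5]. The gain of $m^{-1/2}$ over the Chernoff bound follows Bahadur and Ranga Rao [2]. Analogous effects of an inhomogeneous clock are known for Gaussian extremes [11] and for exit times of periodic diffusions [3].

## 2. Preliminaries and heuristic

Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes of unit intensity on $(0,\infty)^2$. A point $(t,y)$ has arrival time $t$ and height $y$. Let $Y_j(t)$ be the lowest height in $\Pi_j$ up to time $t$, and put
$$X_j(s)=e^s\,2^{\lfloor\log_2Y_j(e^s)\rfloor},\qquad S(s)=\sum_jX_j(s).$$
The following facts are immediate.

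- For $x\in e^s2^{\mathbb Z}$, we have $\mathbb P(X_j(s)=x)=e^{-x}-e^{-2x}$. Hence $\mathbb Ee^{\theta X_j(s)}=M(\theta,s)$. Also, $X_j(s)$ lies between a standard exponential variable and half of it.
- $X_j$ is a Markov process. It grows like $e^s$ between jumps, and it jumps from $x$ to $2^{-k}x$ at rate $2^{-k}x$, for $k\ge1$.
- The law of the process is invariant under $s\mapsto s+\log2$.

The points of height less than $1$, in order of arrival, form a stream satisfying Hypothesis 1. Their counting process $\mathcal N(t)$ is Poisson with rate $m$ and is independent of that stream. At time $t$,
$$t\sum_j2^{-R[j]}=\sum_j\min\{X_j(\log t),t/2\}.\tag{2}$$

*Proof of Proposition 3.* Cut $[N,2N)$ into $\lceil|\theta|u\rceil$ equal intervals. The sequence $\Sigma_n/n$ is non-increasing. So if the event occurs in one interval, then $\theta(\Sigma_n-u)\ge-1$ at its first integer $n$ (if $\theta>0$) or its last integer $n$ (if $\theta<0$).

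For this $n$, the latter condition is a monotone condition on the registers. Since $n$ is a median of $\mathcal N(n/m)$, its probability is at most twice that of the same condition at time $t=n/m$. Now apply Markov's inequality to the exponential of (2), using
$$\mathbb Ee^{\theta\min\{X_j,t/2\}}\le\bar M(\theta)+\mathbb P(X_j>t/2)\le\bar M(\theta)+e^{-t/2}.\qquad∎$$

**Lemma 4.** *Let $\lambda$ be admissible. Then (1) is attained at a unique pair $(\theta_*,s_*)$ with $0\le s_*<\log2$. At this point,*
$$\Lambda_\theta=\alpha/\lambda,\qquad\Lambda_s=0,\qquad\Lambda_{ss}<0<\Lambda_{\theta\theta}.$$
*Moreover, $\mathcal I(\lambda)>0$ and $\theta_*$ has the sign of $1-\lambda$.*

*Proof.* The Fourier series of $\xi(s)=\log2\sum_{x\in e^s2^{\mathbb Z}}xe^{-x}$ is
$$\xi(s)=1+2\sum_{k\ge1}g_k\cos(k\omega s-\varphi_k),\qquad\omega=\frac{2\pi}{\log2},\quad g_ke^{i\varphi_k}=\Gamma(1+ik\omega).$$
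From $g_k^2=\pi k\omega/\sinh(\pi k\omega)$ we get $g_1<4.95\cdot10^{-6}$ and $\sum_{k\ge2}k^2g_k<10^{-5}g_1$. In particular $|\xi-1|<10^{-5}$.

Put $a=1-\theta$ and $\ell=\log_2(1+1/a)$. Then
$$M(\theta,s)=\int_{\log a}^{\log(a+1)}\frac{\xi(s+r)}{\log 2}\,dr=\ell+\frac2\pi\sum_{k\ge1}\frac{g_k}k\sin(k\pi\ell)\cos\Big(k\omega\big(s+\log\sqrt{a(a+1)}\big)-\varphi_k\Big).\tag{3}$$

Suppose first that $\ell\notin\mathbb Z$. Use $|\sin k\pi\ell|\le k|\sin\pi\ell|$ in (3). After an affine change of variable, $\partial_sM$ is a nonzero multiple of $\sin z+\epsilon(z)$ with $|\epsilon|,|\epsilon'|<10^{-5}$. It therefore has exactly two zeros per period, both simple. So $M(\theta,\cdot)$ has one maximum per period, and this maximum is nondegenerate.

If instead $\ell=j$ is an integer, then $a=1/(2^j-1)$, and (3) gives
$$M(\theta,s)=j,\qquad\partial_\theta\Lambda(\theta,s)=\frac{\xi(s+\log a)}{ja(a+1)\log2}=\frac\alpha{\lambda_j}\,\xi(s+\log a).\tag{4}$$

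The function $\theta\alpha/\lambda-\log\bar M(\theta)$ is strictly concave. It tends to $-\infty$ at both ends of $(-\infty,1)$, because $\bar M\asymp\ell$. It thus has a unique maximizer $\theta_*$.

The one-sided derivatives of $\log\bar M$ at $\theta_*$ are the extreme values of $\partial_\theta\Lambda(\theta_*,s)$ over the maximizers $s$ of $M(\theta_*,\cdot)$, and $\alpha/\lambda$ lies between them. By (4) and admissibility, $\ell$ is not an integer at $\theta_*$. This gives the uniqueness of $s_*$ and the stated derivatives.

Since $\ell=1$ at $\theta=0$, we have $\theta_*\ne0$, so $\mathcal I(\lambda)>0$. The sign of $\theta_*$ follows from (4) with $j=1$, since $\partial_\theta\Lambda(\cdot,s_*)$ is increasing. ∎

Here is a heuristic for Theorem 2. At the worst phase $s_*$, a failure has probability of order $m^{-1/2}e^{-m\mathcal I}$. A doubling of the stream brings order $m$ register updates, each a new opportunity to fail. Only those within $m^{-1/2}$ of the worst phase matter. The powers of $m$ cancel, and distant doublings are nearly independent.

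## 3. Proof of Theorem 2: level crossings of $S$

From now on $\theta=\theta_*$, $c=\alpha/\lambda$ and $M_*=M(\theta,s_*)$. Positive constants $C,\kappa$ may change from line to line but do not depend on $m$ or on the parameter $K$ below. Given levels $u=cm+O(1)$, put
$$q=e^{-\theta u}M_*^m\asymp e^{-m\mathcal I(\lambda)},\qquad p=qv/\sqrt\Delta.$$
Call a time $s$ *bad* if $\theta(S(s)-u)\ge0$. The *window* $J_k$ is the closed interval of length $\log2$ centered at $s_*+k\log2$. Let $A_k$ be the event that it contains a bad time, and let $\sigma_k$ be the first such time.

**Proposition 5.** *As $m\to\infty$:*

*(a) For every interval $U\subset\mathbb R$, $\ \mathbb P\big(A_0,\ \sqrt m(\sigma_0-s_*)\in U\big)=p\,\mathbb P(\mathcal G\in U)+o(p)$.*

*(b) The probability that $J_0$ contains two bad times more than $m^{-3/4}$ apart is $o(p)$.*

*(c) If $\tau$ is the first $k\ge1$ such that $A_k$ occurs, then $(p\tau,\sqrt m\langle\sigma_\tau-s_*\rangle)\xrightarrow{(d)}(\mathcal E,\mathcal G)$.*

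*Proof that Proposition 5 implies Theorem 2.* Let $u=m\alpha_m/\lambda$, so that $p=p_m$. Say that $n$ *fails* if $\theta(\Sigma_n-u)\ge0$. Then $T$ is the first failing $n\ge n_0$.

Put $n_1=\max(n_0,m^5)$. The range $[n_0,n_1)$ is covered by $O(\log m)$ doublings. Since $n_0/m\to\infty$, Proposition 3 gives $\mathbb P(T<n_1)\le e^{-m\mathcal I(\lambda)+o(m)}$.

Put $t_1=n_1/2m$. With probability tending to $1$, all $Y_j(t_1)$ are less than $1$ and
$$\sup_{t\ge t_1}\Big|\frac{\mathcal N(t)}{mt}-1\Big|\le m^{-2}.$$
Indeed, Doob's inequality for the reverse martingale $\mathcal N(t)/t$ shows that this bound fails with probability at most $2/m$.

Let $u',u''$ be the two levels $u(1\pm2m^{-2})$, with $\theta u'<\theta u''$. On the event above, (2) gives, for $t\ge t_1$,
$$\log t\text{ is bad for }u''\ \Longrightarrow\ \mathcal N(t)\text{ fails}\ \Longrightarrow\ \log t\text{ is bad for }u'.$$
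By periodicity we may relabel the windows so that $\log t_1\in J_{-2}$. With probability tending to $1$, the windows $J_{-2},J_{-1},J_0$ contain no bad time for either level, and $\mathcal N$ exceeds $n_1$ when $J_1$ starts. Then $\log(T/m)$ lies, up to $O(m^{-2})$, between the times $\sigma_\tau$ of the two levels.

By (a), the events $A_k$ for the two levels both have probability $(1+o(1))p$. They are nested, so their difference has probability $o(p)$. By (c), only $O_{\mathbb P}(1/p)$ windows are involved. Hence, with probability tending to $1$, both levels have the same $\tau$, and by (b) their times $\sigma_\tau$ differ by at most $m^{-3/4}$.

Finally, $\log m$ is a multiple of $\log2$ and $p\log(n_1/n_0)\to0$. The theorem follows from (c). ∎

### 3.1 Proof of Proposition 5: two bad times

The function $e^{-s}S(s)$ is non-increasing. Hence every bad time lies within $1/m$ of a point $s$ of the grid $\frac1m\mathbb Z$ at which the event
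$$B(s)=\{\theta(S(s)-u)\ge-C_0\}$$
holds, for a suitable constant $C_0$. We take the grid point on the left if $\theta>0$ and on the right if $\theta<0$. Write $d(s)=|\langle s-s_*\rangle|$.

**Lemma 6.** *For all real $s,s'$, possibly equal,*
$$\mathbb P\big(B(s)\cap B(s')\big)\le\frac{Cq}{\sqrt m}\exp\Big(-\kappa m\big(d(s)^2+d(s')^2+\min(|s-s'|,1)\big)\Big).$$

*Proof.* Assume $s\le s'$, and put $V_j=\frac12(X_j(s)+X_j(s'))$. Then
$$\tilde M:=\mathbb Ee^{\theta V_1}=\frac{M(\theta,s)+M(\theta,s')}2-\frac12\,\mathbb E\big(e^{\theta X_1(s)/2}-e^{\theta X_1(s')/2}\big)^2.$$
With probability at least $e^{-4}$ we have $X_1(s)\ge2$. Independently, with probability at least $\kappa\min(s'-s,1)$, the process $\Pi_1$ has a point in $(e^s,e^{s'}]\times(0,e^{-s'})$, which forces $X_1(s')<1$. The last expectation is therefore at least $\kappa\min(s'-s,1)$. By Lemma 4, $M(\theta,s)\le M_*-\kappa d(s)^2$. Thus
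$$\tilde M\le M_*\exp\Big(-\kappa\big(d(s)^2+d(s')^2+\min(s'-s,1)\big)\Big).\tag{5}$$

Let $\tilde{\mathbb P}$ be obtained by tilting each $V_j$ with density $e^{\theta V_j}/\tilde M$, and put $W=\theta(\sum_jV_j-u)$. Then
$$\mathbb P\big(B(s)\cap B(s')\big)\le e^{-\theta u}\tilde M^m\,\tilde{\mathbb E}\big[e^{-W};W\ge-C_0\big].\tag{6}$$

We use the Kolmogorov–Rogozin inequality [10, Chap. 2]. It says that if a law gives mass at most $1-\kappa$ to every interval of length $\frac12$, then its $m$-fold convolution gives them mass $O((\kappa m)^{-1/2})$. Here
$$\mathbb P(V_1\le2)\ge1-2e^{-2},\qquad\mathbb P(3\le V_1\le14)\ge e^{-12}-2e^{-14}>0,$$
and the tilting density is at least $e^{-14|\theta|}/M_*$ on $[0,14]$. So the inequality applies under $\tilde{\mathbb P}$, uniformly in $s,s'$. Summing a geometric series bounds the expectation in (6) by $C/\sqrt m$. Now use (5). ∎

We sum this bound over the grid. On the grid points within $1/m$ of $J_0$, the weights $m^{-1/2}e^{-\kappa md(s)^2}$ have bounded sum. For $K\ge3$ we obtain
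$$\mathbb P\big(J_0\text{ has a bad time }s\text{ with }|s-s_*|\ge K/\sqrt m\big)\le Cqe^{-\kappa K^2},\tag{7}$$
$$\sum_{|s-s'|\ge(K-2)/m}\mathbb P\big(B(s)\cap B(s')\big)\le Cqe^{-\kappa K},\tag{8}$$
where the sum runs over pairs of those grid points. We also have
$$\sum_{k=1}^{2m^2}\mathbb P(A_0\cap A_k)\le Cq/\sqrt m.\tag{9}$$
Indeed, for $0\le i\le m$, only $O(i+1)$ of the pairs of grid points involved in (9) are at distance $i/m$. The other $O(m^4)$ pairs each carry a factor $e^{-\kappa m}$.

We show below that $v>0$, so that $p\asymp q$. Part (b) is then (8) with $K=m^{1/4}$.

### 3.2 Proof of Proposition 5: one window

By (7) we may assume that $U$ is bounded. Call $s$ a *crossing* if $S(s)=u$. Since $S$ has no upward jumps, a window with a bad time contains a crossing unless one of its endpoints is bad. By Lemma 6, this exception has probability $O(q/\sqrt m)$. In view of (b), it suffices to prove (a) for the *last crossing* in $J_0$.

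**The intensity of crossings.** Write the vector of rounded minima as $e^{-s_*}x$, with $x\in(e^{s_*}2^{\mathbb Z})^m$. This state can produce a crossing only at the deterministic time $s_*+\eta$, where
$$\eta=\log\Big(u\Big/\sum_jx_j\Big).$$
Put $f(x)=\theta x+\log(e^{-x}-e^{-2x})$. The probability of a crossing in state $x$ is
$$e^{-\theta u}\prod_je^{f(e^\eta x_j)}=q\,e^{F}\prod_jQ(x_j),\qquad F=\sum_j\big(f(e^\eta x_j)-f(x_j)\big).$$
Let $h(x)$ be the conditional probability that no further crossing occurs in $J_0$, and let $\zeta=\sqrt m\,\eta$. The probability we seek is exactly
$$q\,\mathbb E_Q\big[e^Fh(x);\ \zeta\in U\big],\tag{10}$$
where the $x_j$ are now independent with law $Q$.

Let $f_k=(x\frac d{dx})^kf$. Then $f_1(x)=(\theta-1)x+x/(e^x-1)$, and $|f_k(x)|\le C(1+x)$ for $k=1,2,3$. Differentiating $M(\theta,s_*+\eta)=\sum_xe^{f(e^\eta x)}$ and using Lemma 4 gives
$$\mathbb E_Qx=c,\quad\operatorname{Var}_Qx=\Lambda_{\theta\theta},\quad\mathbb E_Qf_1=0,\quad\mathbb E_Q[f_2+f_1^2]=\Lambda_{ss},\quad\gamma:=\mathbb E_Q[xf_1]=\Lambda_{\theta s}-c.$$
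On $\{\zeta\in U\}$ we have $\sum_jx_j=O(m)$, so Taylor's formula gives
$$F=\zeta G+\frac{\zeta^2}{2m}\sum_jf_2(x_j)+O(m^{-1/2}),\qquad G=m^{-1/2}\sum_jf_1(x_j).$$
In particular $F\le C(1+|G|)$ there. The variable $f_1$ is centered and has exponential moments under $Q$. Hence $e^F\mathbf 1_{\zeta\in U}$ is bounded in $L^2$ for large $m$.

We also have $\zeta=-(\sum_jx_j-cm)/(c\sqrt m)+o_{\mathbb P}(1)$. By the central limit theorem, $(\zeta,G)$ has a Gaussian limit in which $\zeta$ has variance $\Lambda_{\theta\theta}/c^2$. Given $\zeta=z$, the variable $G$ has mean $-cz\gamma/\Lambda_{\theta\theta}$ and variance $\mathbb E_Qf_1^2-\gamma^2/\Lambda_{\theta\theta}$. Integrating out $G$ yields
$$\mathbb E_Q[e^F;\zeta\in U]\to\int_U\frac c{\sqrt{2\pi\Lambda_{\theta\theta}}}\exp\Big(-\frac{z^2}2\Big(\frac{(c+\gamma)^2}{\Lambda_{\theta\theta}}-\Lambda_{ss}\Big)\Big)dz=\frac c{\sqrt\Delta}\,\mathbb P(\mathcal G\in U).\tag{11}$$

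**The path after a crossing.** Let $L(r)$ be $cr$ minus a compound Poisson process with jump measure
$$\nu=\mathbb E_Q\sum_{k\ge1}2^{-k}x\,\delta_{(1-2^{-k})x}.$$

**Lemma 7.** *We have $v>0$, and $L$ has no zero in $(0,\infty)$ with probability $v/c$.*

*Proof.* The Laplace exponent $\psi(\beta)=\log\mathbb Ee^{\beta L(1)}$ equals $c\beta-\int(1-e^{-\beta z})\,\nu(dz)$. By definition, $v=\psi'(\max(\theta,0))$. Summing over $x'=2^{-k}x$ and telescoping in $k$ gives
$$\int e^{-\theta z}\,\nu(dz)=\frac1{M_*}\sum_{x'}x'e^{\theta x'}e^{-2x'}=\mathbb E_Q\frac x{e^x-1}.$$
Thus $\psi(\theta)=\mathbb E_Qf_1=0$. The strictly convex function $\psi$ has zeros $0$ and $\theta$, and $v$ is its derivative at the larger one. So $v>0$.

If $\theta<0$, then $L$ has mean $v>0$ per unit time. It tends to $+\infty$ without upward jumps, so it avoids zero exactly when it stays positive. By the ballot theorem [13], this has probability equal to the mean divided by the drift, namely $v/c$.

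If $\theta>0$, change measure with the martingale $e^{\theta L}$. This martingale equals $1$ at the first return to zero, so the probability of return is unchanged. The new process has drift $c$ and mean $\psi'(\theta)=v$, and the previous argument applies. ∎

Let $h_K(x)$ be the conditional probability of no further crossing within time $K/m$. We claim that, in probability under $Q$,
$$h_K(x)\longrightarrow\mathbb P(L\text{ has no zero in }(0,K]).\tag{12}$$

Use the time scale $s=s_*+\eta+r/m$. Points that would divide the initial rounded minimum of register $j$ by $2^k$ arrive at rate $(1+o(1))2^{-k}x_j/m$. Some register receives two such points with probability $O(K^2\sum_jx_j^2/m^2)$, which tends to $0$. Otherwise,
$$S(s)=e^{r/m}\Big(u-e^\eta\sum(1-2^{-k})x_j\Big),$$
where the sum runs over the points received so far.

By the law of large numbers, the times and sizes of these jumps converge in law to those of $L$. Almost surely, $L$ is nonzero at time $K$ and on both sides of each jump. Both paths are strictly increasing between jumps, so the presence of a zero in $(0,K]$ passes to the limit. This proves (12).

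It remains to compare $h_K$ with $h$. For large $m$, the quantity $q\,\mathbb E_Q[e^F(h_K-h);\zeta\in U]$ is nonnegative. It is at most the expected number of crossings in $J_0$ whose successor comes more than $K/m$ later and is still in $J_0$. For $K\ge3$, such crossings have distinct grid points. By (8), their expected number is at most $Cqe^{-\kappa K}$.

Let $m\to\infty$ and then $K\to\infty$. By (11), (12) and Lemma 7, the probability (10) equals
$$q\cdot\frac c{\sqrt\Delta}\cdot\frac vc\cdot\mathbb P(\mathcal G\in U)+o(q).$$
This proves (a).

### 3.3 Proof of Proposition 5: many windows

Define $\tilde A_k$ and $\tilde\sigma_k$ as before, after erasing all points with $\log t<\min J_k-m^2$. This changes $S$ on $J_k$ only if, for some register, the lowest point at the start of $J_k$ is erased. That event has probability at most $me^{-m^2}=o(p/m^2)$.

Therefore (a) and (9) hold for the modified events. It suffices to prove (c) for the first $\tilde\tau\ge1$ such that $\tilde A_{\tilde\tau}$ occurs.

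Put $D=2m^2$ and $H_k=\mathbb P(\tilde\tau>k)$. The pair $(\tilde A_k,\tilde\sigma_k)$ is independent of $(\tilde A_i)_{i<k-D}$. By (9), the probability that $\tilde A_k$ occurs together with one of its $D$ predecessors is $o(p)$. Also $H_{k-D-1}-H_{k-1}=O(Dp)=o(1)$. Hence, uniformly in $k\ge1$,
$$\mathbb P\big(\tilde\tau=k,\ \sqrt m\langle\tilde\sigma_k-s_*\rangle\in U\big)=H_{k-1}\,p\,\mathbb P(\mathcal G\in U)+o(p).\tag{13}$$
Taking $U=\mathbb R$ gives $H_k=(1-p)H_{k-1}+o(p)$, so $H_k=(1-p)^k+o(1)$ uniformly in $k$. The sum of (13) over $k\le z/p$ therefore tends to $(1-e^{-z})\,\mathbb P(\mathcal G\in U)$. This proves (c). ∎

## 4. Final comments

### 4.1 A confidence band for a whole stream

Theorem 2 concerns astronomically long streams. For finite ones, Proposition 3 is explicit, since (3) gives
$$\bar M(\theta)\le\ell+3.2\cdot10^{-6}\,|\sin\pi\ell|,\qquad\ell=\log_2\frac{2-\theta}{1-\theta}.$$
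Take $m=2^{14}$, $N\ge2^{20}$ and $\theta=\pm0.064$. The probability of reaching $\lambda=0.95$ during one doubling is below $8\cdot10^{-6}$. For $\lambda=1.05$ it is below $8\cdot10^{-5}$. With probability at least $0.996$, the relative error is thus below $5\%$ *simultaneously* for all $2^{20}\le n<2^{64}$.

### 4.2 The excluded tolerances

Some window around $\lambda_1=1$ must be excluded, because the mean $\mathbb EX_j(s)=\alpha\xi(s)$ itself oscillates.

The other windows have a different cause. By (4), when $\theta=1-1/(2^j-1)$, the oscillations of $M(\theta,\cdot)$ cancel exactly, so it has no unique maximum. We do not determine the limit law in those windows.

### 4.3 Application to MinCount

MinCount [9], in the form considered in [8], stores the smallest value $w$ in each register, initially $1$. It returns $m^2$ divided by the sum of the registers. Let $T'$ be its lifetime.

**Proposition 8.** *Assume Hypothesis 1 and fix a positive $\lambda\ne1$. If $m=2^b\to\infty$ and $n_0/m\to\infty$, then*
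$$\big(1-\min(\lambda,1/\lambda)\big)\sqrt{\frac m{2\pi}}\;e^{-m\mathcal J(\lambda)}\,\log\frac{T'}{n_0}\xrightarrow{(d)}\mathcal E.$$
*Jointly, the fractional part of $\log_2T'$ converges to an independent uniform variable.*

*Proof.* Repeat the argument with
$$X_j(s)=e^sY_j(e^s),\qquad M=\frac1{1-\theta},\qquad c=\frac1\lambda,\qquad\theta=1-\lambda.$$
The process is now stationary, so $s_*$ is arbitrary. For $u=cm+o(1)$ we have $q\sim e^{-m\mathcal J(\lambda)}$.

Proposition 3 holds with the same proof, and Lemma 6 holds with $d\equiv0$. So (9) is unchanged, while the right side of (8) gains a factor $\sqrt m$. We do not need (7).

To replace (11), recall that $S(s)$ has the Gamma density $\gamma_m$ of shape $m$. It is independent of the direction $X/S$, which is uniform on the simplex and constant between jumps. Each crossing is followed by a time $\epsilon$ in the strip $u\le S\le ue^\epsilon$, unless a jump interrupts it. For fixed $m$, the expected number of jumps into or out of this strip during a window is $O(\epsilon)$.

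Divide the expected time in the strip by $\epsilon$ and let $\epsilon\to0$. This shows that crossings have uniform direction and constant intensity
$$u\gamma_m(u)=\frac{u^me^{-u}}{(m-1)!}\sim q\sqrt{\frac m{2\pi}}.$$

At a crossing, the $X_j$ are thus independent exponentials of mean $c$, multiplied by a common factor $1+o_{\mathbb P}(1)$. So (12) holds with $\nu(dz)=e^{-\lambda z}dz$. Now $\psi(\theta)=0$ and $\psi'(\beta)=c-(\lambda+\beta)^{-2}$. The proof of Lemma 7 gives the escape probability $1-\min(\lambda,1/\lambda)$.

Part (a) therefore holds with
$$p=\log2\cdot\big(1-\min(\lambda,1/\lambda)\big)\,q\sqrt{m/2\pi},$$
and with $\sigma_0$ asymptotically uniform in $J_0$. Since $p\asymp q\sqrt m$, the bound (8) is again $Cpe^{-\kappa K}$. Parts (b) and (c), and the passage to the discrete stream, follow as before. ∎
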